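\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\ML}{\mathcal{ML}}
\newcommand{\MLC}{\mathcal{MLC}}
\newcommand{\inv}{\textup{inv-}}
\newcommand{\DD}{\mathsf{DD}}
\newcommand{\PD}{\mathsf{PD}}
\newcommand{\MOD}{\mathsf{mod}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\MSO}{\mathsf{MSO}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\cov}{\mathsf{cover}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXPT}{\textup{\textsc{ExpTime}}}
\newcommand{\NEXPT}{\textup{\textsc{NExpTime}}}
\newcommand{\coNEXPT}{\textup{\textsc{coNExpTime}}}

\begin{document}
\title{Order-Invariant Definite Descriptions over Finite Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
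\institute{}
\maketitle

\begin{abstract}
Modal operators for definite descriptions cannot count worlds in general, but
they can if the worlds form a finite linear order. We ask whether counting is all
that they gain from an order. To this end, we equip finite Kripke models with an
auxiliary linear order and consider formulas whose truth does not depend on its
choice. We prove that, given a diamond for the order, such formulas are exactly as
expressive as modal logic with \emph{plural descriptions} `the $k$ worlds which
satisfy $\varphi$', which is strictly stronger than modal logic with counting.
Allowing all first-order connectives along the order adds nothing, and allowing
all monadic second-order ones adds precisely modulo counting. Checking
order-invariance is \EXPT-complete for the diamond, and in \coNEXPT{} for any
fixed finite set of these connectives. If the accessibility relation can be
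traversed backwards, plural descriptions no longer suffice. In that setting we
characterise the classes of finite models which are invariantly definable with the
diamond.
\end{abstract}

\section{Introduction}

A \emph{definite description} refers to an object through a property which
nothing else has. If several objects share the property, the description fails,
and the everyday repair is to put the candidates in a row: there may be no such
thing as `the suspect', but there is `the last suspect on the list'. The list is
often arbitrary, so we want the conclusions reached with its help to be
independent of it.

Definite descriptions have been studied in description logics~\cite{AMOW} and in
hybrid tense logic~\cite{IZ}. Wałęga and Zawidzki~\cite{WZ} introduced the logic
$\ML(\DD)$, which extends the basic modal language with formulas
$@_\varphi\psi$, read as `the world satisfying $\varphi$ satisfies $\psi$'. They
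showed that it is strictly weaker than the modal logic with counting
$\MLC$~\cite{AHD}, but that the two coincide over the integers. Their argument,
which applies also to finite linear frames, describes the $n$th world satisfying
$\varphi$, counting from the end. Which world this is depends on the order, but
whether it exists does not.

Such use of an order is known in finite model theory as \emph{order-invariance}.
An invariant order increases the expressive power of first-order logic, as shown
by Gurevich (see~\cite{Libkin}), and it takes monadic second-order logic beyond
modulo counting~\cite{GR}. Exact descriptions of the gain are known for restricted
structures, such as trees~\cite{BS,Courcelle}, graphs of bounded
tree-depth~\cite{EEH}, and, in the second-order case, planar graphs and graphs of
bounded tree-width~\cite{EFG}.

The closest work concerns the two-variable fragment. Zeume and Harwath~\cite{ZH}
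proved that order-invariance is decidable there and observed that an invariant
order makes it possible to count. Bednarczyk and Grange~\cite{BG} showed that the
problem is \coNEXPT-complete, and that invariant two-variable sentences are
first-order definable over structures of bounded degree. The complexity stays the
same if the successor relation is added~\cite{BKS}. Related questions have been
asked about graph neural networks with node identifiers~\cite{SBGC}.

In this paper we ask \emph{whether counting is all that definite descriptions gain
from an order}. We take an arbitrary finite Kripke model and add a linear order
which is unrelated to its accessibility relation. The order is accessed with the
operator $\F$ (`in some later world') or, more generally, with any connectives
definable in first-order or monadic second-order logic over the order. To the best
of our knowledge the order-invariant formulas of these languages have not been
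characterised before. Our results, all concerning invariance over the class of
finite models, are the following.
\begin{enumerate}
\item Checking order-invariance is \EXPT-complete for $\ML(\DD)$ with $\F$. It is
in \coNEXPT{} for each fixed finite set of monadic second-order connectives, and
complete for this class if the set contains $\F$ and `next'.

\item Our main result is that order-invariant formulas of $\ML(\DD)$ with $\F$
have the same expressive power as $\ML(\PD)$, an order-free logic whose only
non-standard operator says `there are exactly $k$ worlds satisfying $\varphi$, and
they can be listed as $x_1,\dots,x_k$ so that $\psi$ holds'. This logic is
strictly stronger than $\MLC$, so the answer to our question is negative.

\item The characterisation does not change if we allow all first-order
connectives, including `next', `until', and `since'. With all monadic second-order
connectives we obtain exactly $\ML(\PD)$ with modulo counting. No restriction is
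placed on the degree or the shape of the models.

\item With the converse modality, order-invariant formulas using $\F$ go beyond
plural descriptions. The classes of finite models which they define are exactly
those given by a property that can be, in all models, both verified and refuted by
naming boundedly many worlds and checking a hybrid tense formula.
\end{enumerate}
Section~\ref{sec:logics} defines the logics. Section~\ref{sec:complexity}
establishes the complexity bounds, and Section~\ref{sec:expr} contains the
characterisations and separations. Section~\ref{sec:concl} lists some remaining
questions.

\section{Definite Descriptions with Order and Related Formalisms}\label{sec:logics}

We first recall the logics from~\cite{WZ}, and then introduce order connectives
and plural descriptions.

A \emph{model} is a triple $\M=(W,R,V)$ with $W\neq\emptyset$,
$R\subseteq W\times W$, and a valuation $V$. The words `successor' and
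`predecessor' will always refer to $R$. Formulas of $\ML(\DD)$ are given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\lor\varphi \mid \Diamond\varphi \mid @_\varphi\varphi .
\]
Writing $\|\varphi\|$ for the set of worlds satisfying $\varphi$, we let
$@_\varphi\psi$ hold iff $\|\varphi\|$ is a singleton contained in $\|\psi\|$. The
logic $\MLC$ has, instead of $@$, operators $\exists_{\geq k}$, where
$\exists_{\geq k}\varphi$ holds iff $\|\varphi\|$ has at least $k$ elements. We
use $\exists_{=k}$ with the obvious meaning, $\E$ for $\exists_{\geq1}$, and $\A$
for its dual. Note that $@_\varphi\psi$ is equivalent to
$\exists_{=1}\varphi\land\E(\varphi\land\psi)$.

\begin{definition}
An \emph{ordered model} is a finite model with a strict linear order $<$ on $W$.
A $k$-ary \emph{order connective} is a monadic second-order formula $\alpha(z)$
over $<$ and $k$ unary predicates, whose only free variable is the individual
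variable $z$. A formula $\alpha[\psi_1,\dots,\psi_k]$ holds in a world $u$ iff
\[
(W,<,\|\psi_1\|,\dots,\|\psi_k\|)\models\alpha(u).
\]
For a set $\Oc$ of order connectives, $\ML(\DD,\Oc)$ is the extension of
$\ML(\DD)$ with the connectives in $\Oc$. A formula is \emph{order-invariant} if,
for every finite model and every world, its truth value is the same for all linear
orders. We write $\inv\ML(\DD,\Oc)$ for the set of such formulas and evaluate them
in finite models without an order.
\end{definition}

Order connectives do not mention $R$, but they can be nested with $\Diamond$
arbitrarily. We write $\FO$ for the set of first-order connectives and $\MSO$ for
the set of all connectives. The former contains $\F$ (`in some strictly later
world') and $\X$ (`there is a next world, and in it'). It also contains $@$, which
we will therefore treat in proofs as one more order connective. The formula
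\[
\last(\varphi)=\varphi\land\neg\F\varphi
\]
holds only in the last world of $\|\varphi\|$. Hence $\E\varphi$ can be written in
$\ML(\DD,\F)$ as $@_{\last(\varphi)}\top$.

Next, we define the order-free logic which will capture invariance.

\begin{definition}
Formulas of $\ML(\PD)$, the logic of \emph{plural descriptions}, are given by
\[
\varphi ::= p \mid x \mid \neg\varphi \mid \varphi\lor\varphi \mid \Diamond\varphi
\mid (\iota x_1\dots x_k{:}\,\varphi)\,\varphi ,
\]
where $x$ is a world variable, $k\geq0$, and $x_1,\dots,x_k$ are distinct world
variables. A variable holds exactly in the world assigned to it. The formula
$(\iota x_1\dots x_k{:}\,\varphi)\psi$ binds $x_1,\dots,x_k$ in $\psi$. It holds
in $w$ iff $\|\varphi\|$ has exactly $k$ elements and, for some enumeration
$v_1,\dots,v_k$ of them, $\psi$ holds in $w$ when each $x_i$ is assigned $v_i$.
The logic $\ML(\PD,\MOD)$ has also operators stating that the size of
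$\|\varphi\|$ is congruent to $i$ modulo $j$, for all $0\leq i<j$.
\end{definition}

The operator $\iota$ combines the determiner `the $k$'~\cite{BC} with a restricted
form of the hybrid existential binder~\cite{BlS}. For example,
$(\iota x y{:}\,\mathit{spy})\,\E(x\land\Diamond y)$ says that one of the two
spies watches the other. Since $(\iota x_1\dots x_k{:}\,\varphi)\top$ expresses
$\exists_{=k}\varphi$, all operators of $\MLC$ and $\ML(\DD)$ are definable in
$\ML(\PD)$.

We write $\mathcal L_1\preccurlyeq\mathcal L_2$ if each closed formula of
$\mathcal L_1$ is equivalent, in all worlds of all \emph{finite} models, to a
closed formula of $\mathcal L_2$. The relations $\prec$ and $\approx$ are derived
as usual.

We will need the following classical fact about logic on words
(see~\cite{Straubing}). The monoid in it consists of the classes of words which
agree on all sentences up to a suitable quantifier rank.

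\begin{proposition}\label{prop:monoid}
For every $k$-ary order connective $\alpha$ there are a finite monoid $H_\alpha$
and a morphism $\eta_\alpha:(\{0,1\}^k)^*\to H_\alpha$ such that the truth of
$\alpha$ at the displayed letter $a$ of a word $xay$ depends only on
$\eta_\alpha(x)$, $a$, and $\eta_\alpha(y)$. For finitely many connectives there
are $N,\pi\geq1$ such that $g^{N+\pi}=g^N$ for all elements $g$ of their monoids.
If the connectives are first-order, the monoids can be chosen so that $\pi=1$.
\end{proposition}

Given a formula $\varphi$, let $\Theta$ be the set of its subformulas whose main
operator is an order connective, and let $H$ be the product of the corresponding
monoids, with one factor for each $\theta\in\Theta$. In an ordered model, the
\emph{$\theta$-letter} of a world is the tuple of truth values of the arguments of
$\theta$ in it. Each interval of the order thus spells a $\theta$-word for every
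$\theta$, and the morphisms map these words to an element of $H$, the
\emph{image} of the interval. A \emph{cut} divides the order into an initial and a
final segment, and its \emph{state} is the pair of their images.

\section{Computational Complexity}\label{sec:complexity}

Order-invariance is a semantic condition, so we begin by showing that it can be
recognised. For $\F$ this is as hard as satisfiability in $\ML(\DD)$, which is
\EXPT-complete~\cite{WZ}. Both lower bounds below use the standard device of
conjoining a non-invariant formula, as in~\cite{BG}.

We will use a well-known filtration argument. For later use we state it also for
the converse modality $\Diamond^-$ (`in some predecessor').

\begin{lemma}\label{lem:fmp}
Every satisfiable formula built with Boolean connectives, $\Diamond$,
$\Diamond^-$, $\exists_{\geq1}$, and $\exists_{\geq2}$ has a finite model.
\end{lemma}
\begin{proof}
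Colour each world of a model with the set of subformulas true in it. Keep two
worlds of each realised colour, or one if there is only one. Let a kept world $u$
see a kept world $v$ iff, originally, some world of the colour of $u$ sees some
world of the colour of $v$. By induction on subformulas, the kept worlds retain
their colours.
\qed
\end{proof}

\begin{theorem}\label{thm:exp}
Checking order-invariance of $\ML(\DD,\F)$-formulas is \EXPT-complete.
\end{theorem}
\begin{proof}
We reduce non-invariance of $\varphi$ to $\MLC$-satisfiability with numbers at
most $2$, which is in \EXPT~\cite{Tobies}. For $o\in\{1,2\}$ and each subformula
$\psi$ we take a fresh variable $p^o_\psi$, standing for $\psi$ under the $o$th
order. If $\psi$ does not start with $\F$, we state under $\A$ the equivalence
defining $p^o_\psi$, for example $p^o_q\leftrightarrow q$ or
$p^o_{\Diamond\chi}\leftrightarrow\Diamond p^o_\chi$. Let
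$\F\psi_1,\dots,\F\psi_k$ be the other subformulas. For each $o$, writing
$b_i=p^o_{\F\psi_i}$ and $a_i=p^o_{\psi_i}\land\neg b_i$, we add for all $i,j$
\begin{align*}
&\neg\E(p^o_{\psi_i}\lor b_i)\lor\exists_{=1}a_i,\\
&\E a_i\land\E a_j\to \A(a_i\lor b_i\to b_j)\lor\A(a_j\lor b_j\to b_i)
\lor\A\big((a_i\leftrightarrow a_j)\land(b_i\leftrightarrow b_j)\big).
\end{align*}
We claim that these formulas hold in a finite model iff some order makes each
$b_i$ equivalent to $\F p^o_{\psi_i}$. Given such an order, either
$p^o_{\psi_i}$ and $b_i$ hold nowhere, or $a_i$ marks the last world satisfying
$p^o_{\psi_i}$ and $b_i$ marks the worlds below it. So the formulas hold.
Conversely, if they hold, the distinct pairs $(\|a_i\|,\|b_i\|)$ with
$\|a_i\|\neq\emptyset$ can be listed as $(\{v_1\},Y_1),\dots,(\{v_l\},Y_l)$ with
$v_j\notin Y_j$ and $Y_j\cup\{v_j\}\subseteq Y_{j+1}$. Hence there is an order in
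which each $Y_j$ is the set of worlds below $v_j$, and this order is as required.

Thus the conjunction of all the above formulas with
$p^1_\varphi\land\neg p^2_\varphi$ has a finite model iff $\varphi$ is not
invariant. It has polynomial size, and by Lemma~\ref{lem:fmp} the word `finite'
can be dropped.

For the lower bound, recall that satisfiability of $\beta\land\A\gamma$, for basic
modal $\beta$ and $\gamma$, is \EXPT-hard~\cite{FL,Hem}. If this formula is
unsatisfiable, then $\beta\land\A\gamma\land\F\top$ is invariant. Otherwise it
holds in a world $w$ of a finite model, and by adding a disjoint copy we obtain a
model with at least two worlds. There $\beta\land\A\gamma\land\F\top$ holds in $w$
iff $w$ is not last, so it is not invariant.
\qed
\end{proof}

With stronger connectives, the two orders may constrain how many worlds of each
kind there are. We handle this with the usual description of Euler trails by
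linear equations.

\begin{theorem}\label{thm:nexp}
For each fixed finite $\Oc\subseteq\MSO$, checking order-invariance of
$\ML(\DD,\Oc)$-formulas is in \coNEXPT. It is \coNEXPT-complete if
$\F,\X\in\Oc$.
\end{theorem}
\begin{proof}
A \emph{record} is a triple $(S,g,g')$, where $S$ is a set of subformulas of the
input $\varphi$ and $g,g'\in H$. It is meant to give the formulas true in a world
and the images of the segments before and after this world. We require that $S$
respects the Boolean connectives, and that it contains $\theta\in\Theta$ exactly
when Proposition~\ref{prop:monoid} says so on the basis of $g$, $g'$, and the
arguments of $\theta$ in $S$. There are exponentially many records. The set $S$
determines the image $\eta(S)$ of the world itself, and we view the record as an
edge from the state $(g,\eta(S)g')$ to the state $(g\eta(S),g')$. In a sequence of
records, all $g$ and $g'$ are the correct products iff the sequence is a walk from
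a state of the form $(1,\cdot)$ to a state of the form $(\cdot,1)$.

To certify non-invariance, we guess a set $\mathcal R$ of pairs of records. The
two records of each pair must agree on propositional variables, and those of some
pair must disagree on $\varphi$. A pair with sets $S_1,S_2$ \emph{may see} a pair
with sets $S_1',S_2'$ if $\psi\in S_o'$ implies $\Diamond\psi\in S_o$, for
$o\in\{1,2\}$ and all subformulas $\Diamond\psi$. We check that
\begin{itemize}
\item each pair in $\mathcal R$ with $\Diamond\psi\in S_o$ may see a pair in
$\mathcal R$ with $\psi\in S'_o$, and
\item the pairs can be given positive multiplicities so that, for both $o$, the
multigraph formed by their $o$th records has an Euler trail from a state
$(1,\cdot)$ to a state $(\cdot,1)$.
\end{itemize}
Once the endpoints are guessed, the second condition consists of a connectivity
test, which does not depend on the multiplicities, and an integer linear program
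of exponential size. As integer programming is in \textsc{NP}~\cite{Pap}, the
procedure runs in \NEXPT. A counterexample to invariance yields such a set
$\mathcal R$. Conversely, take as many worlds for each pair as its multiplicity
says, let $R$ be `may see', and read two orders off the trails. By induction, the
subformulas true in a world under the $o$th order are those in its set $S_o$. So
$\varphi$ is not invariant.

For hardness we use the \NEXPT-complete problem of tiling the $2^n\times2^n$ torus
with a prescribed initial row segment~\cite{BGG}. With $2n$ variables we give each
world an address $(i,j)$. Using $\X$, $\A$, and $\E$ we state that the address,
read as one binary number, grows by one along the order without overflow, and that
its least and greatest values occur. Thus every address occurs exactly once. Call
a successor of a world \emph{horizontal} if the two worlds differ on the lowest
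bit of $i$, and \emph{vertical} otherwise. Boxes for both kinds are definable by a
case distinction on this bit. We state that each world has successors of both
kinds and, bit by bit, that their addresses are $(i+1,j)$ and $(i,j+1)$ modulo
$2^n$, respectively. Finally, each world carries one tile, which matches the tiles
of its successors and respects the prescribed segment. The resulting formula
$\psi$ has polynomial size and holds in some ordered model iff a tiling exists. In
that case $\psi\land\F\top$ holds in the first world, and fails there once this
world is moved to the end. So $\psi\land\F\top$ is invariant iff there is no
tiling.
\qed
\end{proof}

\section{Expressive Power}\label{sec:expr}

The last reduction shows that $\X$ and $\Diamond$ together can describe large
grids. We will now see that, for invariant formulas, this gives no expressive
power beyond plural descriptions. We start with the easy inclusions, which reuse
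the counting formulas of Wałęga and Zawidzki~\cite{WZ} as names.

\begin{lemma}\label{lem:easy}
We have $\ML(\PD)\preccurlyeq\inv\ML(\DD,\F)$ and
$\ML(\PD,\MOD)\preccurlyeq\inv\ML(\DD,\MSO)$.
\end{lemma}
\begin{proof}
Let $\varphi_1=\varphi$ and $\varphi_{i+1}=\varphi\land\F\varphi_i$. Then
$\delta_i=\last(\varphi_i)$ holds exactly in the $i$th world of $\|\varphi\|$ from
the end, and nowhere if there is no such world. Working from the innermost binders
outwards, replace $(\iota x_1\dots x_k{:}\,\varphi)\psi$ with
\[
\E\varphi_k\land\neg\E\varphi_{k+1}\land
\bigvee_{\sigma}\psi[\delta_{\sigma(1)}/x_1,\dots,\delta_{\sigma(k)}/x_k],
\]
where $\sigma$ ranges over permutations of $\{1,\dots,k\}$ and the first conjunct
is omitted if $k=0$. Each step preserves truth under every order and assignment,
so the result is invariant. The modulo counting operators are themselves in
$\MSO$.
\qed
\end{proof}

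For the converse, fix an order-invariant $\ML(\DD,\MSO)$-formula $\varphi$ with
$n$ subformulas and modal depth $d$, where only $\Diamond$ counts towards modal
depth. The \emph{height} of a subformula is the height of its syntax tree; it is
$0$ for variables and always less than $n$. Let $\Theta$ and $H$ be as in
Section~\ref{sec:logics}, take $N$ and $\pi$ from Proposition~\ref{prop:monoid},
and put $P=\pi^n$. If all connectives in $\varphi$ are first-order, then $P=1$.

We will test $\varphi$ by duplicating worlds. We show first that it notices the
duplication of only boundedly many worlds, and then that these worlds can be
reached, one after another, by plural descriptions. We begin with two lemmas on
ordered models. A function on worlds is \emph{$q$-periodic} on an interval if it
agrees on any two worlds of the interval at distance $q$ in the order. It is then
also periodic there with any multiple of $q$.

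\begin{lemma}\label{lem:periodic}
Let the arguments of $\theta\in\Theta$ be $q$-periodic on an interval $I$, and let
$I'$ be $I$ without its first and last $Nq$ worlds. Then the truth value of
$\theta$ in a world, and the $\theta$-component of the state of the cut just after
this world, are $\pi q$-periodic on $I'$.
\end{lemma}
\begin{proof}
Two worlds of $I'$ at distance $\pi q$ have the same $\theta$-letter. The
$\theta$-words before them are of the forms $xy^N$ and $xy^{N+\pi}$, and those
after them are of the forms $(y')^{N+\pi}x'$ and $(y')^Nx'$, where $|y|=|y'|=q$.
In both cases the images coincide.
\qed
\end{proof}

A \emph{shadow} of a world $u$ is a new world which has the same valuation and the
same successors as $u$, but has no predecessors. A shadow of a shadow of $u$ is
again a shadow of $u$.

\begin{lemma}\label{lem:pump}
Assume that two cuts of an ordered model have the same state. Insert at the later
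cut one shadow of each world lying between the cuts, keeping their order. This
does not change the truth value of any subformula of $\varphi$ in any old world.
\end{lemma}
\begin{proof}
We show by induction that old worlds keep their values and that the inserted
worlds agree with their originals. This is clear for variables and Boolean
connectives. It holds for $\Diamond$ because all successors are old worlds. For
$\theta\in\Theta$, the inductive assumption says that the $\theta$-word $xyz$ of
the model turns into $xyyz$. As the states are equal, $x$ and $xy$ have the same
image, and so do $yz$ and $z$. Hence the words before and after any position of
$xyyz$ have the same images as for the corresponding position of $xyz$, and
Proposition~\ref{prop:monoid} applies.
\qed
\end{proof}

Let $\M=(W,R,V)$ be finite and $w\in W$. For $m\in\N^W$, let $\M+m$ be $\M$ with
$m(u)$ shadows of each $u$ added, and let $f(m)$ be the truth value of $\varphi$
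at $w$ in $\M+m$. By invariance, $f(m)$ can be computed with any order. We write
$e_u$ for the unit vector of $u$, and we call $u\in W$ \emph{essential} (for $\M$
and $w$) if $f(m+Pe_u)\neq f(m)$ for some $m$. Put
\[
K=(2nN+2)P \qquad\text{and}\qquad B=|H|^{2|H|}.
\]
These numbers depend on $\varphi$ only.

\begin{lemma}\label{lem:few}
For every finite $\M$ and every $w$:
\begin{enumerate}
\item[(a)] if $m(u)\geq K$, then $f(m+Pe_u)=f(m)$;
\item[(b)] at most $B$ worlds are essential.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Order $\M+m$ so that the shadows of $u$ form an interval. Variables and
formulas $\Diamond\psi$ are constant on it. By induction, using
Lemma~\ref{lem:periodic}, a subformula of height $h$ is $\pi^h$-periodic on this
interval without its first and last $hNP$ worlds. For subformulas in $\Theta$ the
same holds for their components of the states. After removing $nNP$ worlds from
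each end at least $P+1$ worlds remain, so there are two cuts with the same state
which enclose exactly $P$ shadows of $u$. Now apply Lemma~\ref{lem:pump}.

(b) Fix an order $u_1<\dots<u_\ell$ on $W$. For each $m$, extend it to $\M+m$ by
putting all shadows after $u_\ell$, and let $g_m\in H$ be the image of this final
segment. The truth values of subformulas in the worlds of $W$ depend on $m$ only
through $g_m$. This follows by induction: successors of worlds in $W$ lie in $W$,
and an order connective evaluated in $W$ sees the shadows only through their
image. Consequently the state of the cut just after $u_i$ is $s_i(g_m)$, for a
function $s_i:\{g_m\mid m\in\N^W\}\to H\times H$.

There are at most $B$ such functions, so it suffices to show that $u_j$ is not
essential whenever $s_i=s_j$ for some $i<j$. Let $v=e_{u_{i+1}}+\dots+e_{u_j}$.
By Lemma~\ref{lem:pump}, $f(m+v)=f(m)$ for \emph{every} $m$. Together with (a)
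this gives
\[
f(m+Pe_{u_j})=f(m+Kv+Pe_{u_j})=f(m+Kv)=f(m),
\]
as required.
\qed
\end{proof}

Next, we compare different models. Let $\bar c=(c_1,\dots,c_s)$ be a tuple of
worlds, which we call \emph{named}. The \emph{$0$-type} of $u$ over $\bar c$
consists of the variables of $\varphi$ true in $u$ and the indices $i$ with
$u=c_i$. The \emph{$(j+1)$-type} of $u$ consists of its $0$-type and the set of
$j$-types of its successors. By a \emph{type} we mean a $d$-type. For $i\leq j$,
the $j$-type of a world determines its $i$-type, and we write $\tau|j$ for the
$j$-type determined by a type $\tau$. For each $s$ there are finitely many types,
and each type $\tau$ is defined by a basic modal formula $\chi_\tau$ which uses
$x_1,\dots,x_s$ for the named worlds. Adding shadows does not change types, and a
shadow of an unnamed world has the type of its original. A named world is the only
world of its $0$-type.

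The difficulty is that a formula of modal depth $j$ can learn more about a world
than its $j$-type, by inspecting its surroundings in the order. To prevent this,
we use shadows to give similar surroundings to worlds of the same $j$-type, for
all $j$ at once. Building similar orders on two structures, with rare and frequent
types treated separately, is a familiar strategy~\cite{BG}. Our order has nested
periods, in the manner of Toeplitz sequences~\cite{JK}.

\begin{lemma}\label{lem:transfer}
Let $\M_1$ and $\M_2$ be finite models with tuples of named worlds of equal
length, and let $w_1$ in $\M_1$ and $w_2$ in $\M_2$ have the same type. Let $T$ be
a set of types and, for $\tau\in T$ and $i\in\{1,2\}$, let $u_i^\tau$ be an
unnamed world of type $\tau$ in $\M_i$. Assume that
\begin{enumerate}
\item[(i)] for each type in $T$, its numbers of realisations in $\M_1$ and $\M_2$
are congruent modulo $P$;
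\item[(ii)] for each type outside $T$ these numbers are equal, and its unnamed
realisations have no predecessors and differ from $w_1$ and $w_2$.
\end{enumerate}
Then there are $m_1$ and $m_2$, where $m_i$ is a sum of vectors of the form
$Pe_{u_i^\tau}$, such that $\M_1+m_1,w_1\models\varphi$ iff
$\M_2+m_2,w_2\models\varphi$.
\end{lemma}
\begin{proof}
\emph{A word of types.} Put $r=|T|+1$, $b=rP$, $Q=b^{d+1}$, and $q_j=rb^j$ for
$0\leq j\leq d$. Thus $q_j$ divides $Pq_j=b^{j+1}$, which divides $Q$ and, for
$j<d$, also $q_{j+1}$. For each $j$ choose an injection $a_j$ from
$\{\tau|j:\tau\in T\}$ to $\{0,\dots,r-1\}$, and encode $\tau\in T$ by
\[
\rho(\tau)=\sum_{j=0}^d a_j(\tau|j)\,b^j .
\]
The remainder of $\rho(\tau)$, both modulo $q_j$ and modulo $Pq_j$, is the sum of
the terms with indices up to $j$. Therefore
\begin{equation}\label{eq:code}
\tau|j=\tau'|j \iff \rho(\tau)\equiv\rho(\tau')\ (\mathrm{mod}\ q_j)
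\iff \rho(\tau)\equiv\rho(\tau')\ (\mathrm{mod}\ Pq_j).
\end{equation}
Assume for now that $T\neq\emptyset$ and fix an enumeration of $T$. The
\emph{score} of $\tau$ at $z\in\N$ is the number of $j\leq d$ with
$z\equiv\rho(\tau)\pmod{q_j}$; these $j$ form an initial segment of
$\{0,\dots,d\}$. Let $t(z)$ be the first type in $T$ with the highest score at
$z$. By~\eqref{eq:code}, $t(z)=\tau$ whenever $z\equiv\rho(\tau)\pmod Q$.
Moreover,
\begin{equation}\label{eq:toeplitz}
z\equiv z'\ (\mathrm{mod}\ q_j)\quad\text{implies}\quad t(z)|j=t(z')|j .
\end{equation}
Indeed, if some code is congruent to $z$ modulo $q_j$, then so are the codes of
$t(z)$ and $t(z')$, and~\eqref{eq:code} applies. Otherwise each type has the same
score at $z$ as at $z'$, and $t(z)=t(z')$.

\emph{The orders.} Each of the two ordered models will consist of a \emph{prefix}
followed by a \emph{main part} with positions $0,\dots,L-1$. Let $I_h$ be the main
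part without its first and last $hNQ$ positions. We choose $L$ so large that, in
both models, the worlds of $\M_i$ with types $\tau\in T$ can be put on distinct
positions of $I_n$, each congruent to the respective $\rho(\tau)$ modulo $Q$. We
put them there and fill every remaining position $z$ with a shadow of
$u_i^{t(z)}$. If $T=\emptyset$, the main part is empty.

The prefix contains the worlds of $\M_i$ with types outside $T$. For each
$\tau\in T$, it also contains the least number of further shadows of $u_i^\tau$
which makes the total number of added shadows of $u_i^\tau$ divisible by $P$. This
defines $m_i$. By (i) and (ii), each type occurs equally often in the two
prefixes, so we can arrange them to spell the same word of types. Now
corresponding positions of the two ordered models carry the same type.

\emph{The induction.} Call a world \emph{anchored} if it is named, or if it is a
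world of $\M_i$ with a type in $T$. By (ii), $w_1$, $w_2$, and all worlds which
have a predecessor are anchored. We show that each subformula $\psi$ of modal
depth $j$ and height $h$ has the following properties:
\begin{enumerate}
\item[(A)] $\psi$ has the same value at corresponding positions of the two models;
\item[(B)] $\psi$ is $\pi^hq_j$-periodic on $I_h$;
\item[(C)] any two anchored worlds of the same $j$-type, taken from either model,
agree on $\psi$.
\end{enumerate}
Property (C) follows from (A) and (B). If one of the two worlds is named, then so
is the other, with the same index, and they occupy the same position. Otherwise
their positions lie in $I_n\subseteq I_h$ and, by~\eqref{eq:code}, are congruent
modulo $Pq_j$, which is a multiple of $\pi^hq_j$.

It remains to prove (A) and (B). The value of a variable depends only on the
$0$-type, so (A) holds and (B) follows from~\eqref{eq:toeplitz}. The Boolean cases
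are immediate. Consider $\Diamond\psi$, with $\psi$ of modal depth $j$. All
successors are anchored, so by (C) for $\psi$ the value of $\Diamond\psi$ in any
world of either model depends only on the $(j+1)$-type of this world. Again (A)
holds and (B) follows from~\eqref{eq:toeplitz}. Finally, let $\theta\in\Theta$
have modal depth $j$ and height $h$. By (A) for its arguments, both models spell
the same $\theta$-word, which gives (A). The arguments are
$\pi^{h-1}q_j$-periodic on $I_{h-1}$ and $\pi^{h-1}q_j\leq Q$, so
Lemma~\ref{lem:periodic} gives (B).

The lemma follows by applying (C) to $\varphi$, $w_1$, and $w_2$.
\qed
\end{proof}

As a first application, we show that essential worlds can be described.

\begin{lemma}\label{lem:describe}
Let $\M$ be finite, $w$ a world, and $\bar c$ a tuple of worlds. If some essential
world is unnamed, then some unnamed essential world has a type over $\bar c$ with
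at most $B$ realisations in $\M$.
\end{lemma}
\begin{proof}
Suppose not, and let $T$ be the set of types of unnamed worlds of $\M$. Each
$\tau\in T$ is then realised by an inessential world $u^\tau$, since otherwise all
realisations of $\tau$ would be essential and, by Lemma~\ref{lem:few}(b), there
would be at most $B$ of them. The world $u^\tau$ is unnamed, because its type says
so.

Let $c$ be an unnamed essential world and let $m\in\N^W$. We apply
Lemma~\ref{lem:transfer} to $\M+m$ and $\M+(m+Pe_c)$, with $w_1=w_2=w$ and
$u_1^\tau=u_2^\tau=u^\tau$. The two models differ by $P$ worlds of a single type
from $T$, and their unnamed worlds with types outside $T$ are shadows. So (i) and
(ii) hold, and we obtain $f(m+m_1)=f(m+Pe_c+m_2)$. Here $m_1$ and $m_2$ are sums
of vectors $Pe_u$ with $u$ inessential, so $f(m)=f(m+Pe_c)$. As $m$ was arbitrary,
$c$ is not essential, a contradiction.
\qed
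\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Over finite models,
\begin{gather*}
\inv\ML(\DD,\F)\approx\inv\ML(\DD,\FO)\approx\ML(\PD),\\
\inv\ML(\DD,\MSO)\approx\ML(\PD,\MOD).
\end{gather*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:easy}, it suffices to express our fixed $\varphi$ in
$\ML(\PD,\MOD)$, without using modulo counting if $P=1$.

Let the \emph{value} of a triple $(\M,\bar c,w)$ be $f(m)$, where $m$ is $K$ on
unnamed worlds and $0$ on named ones. Since $P$ divides $K$, if $\bar c$ contains
all essential worlds, then the value is $f(0)$, that is, the truth value of
$\varphi$ at $w$ in $\M$.

Let the \emph{profile} of the triple consist of the length of $\bar c$, the type
of $w$, the set of realised types, and their numbers of realisations modulo $P$.
We claim that triples $(\M_1,\bar c_1,w_1)$ and $(\M_2,\bar c_2,w_2)$ with the
same profile have the same value. The set $T$ of types of unnamed worlds is the
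same in both. Add to each $\M_i$ exactly $K$ shadows of every unnamed world, and
choose the worlds $u_i^\tau$ in $\M_i$. The enlarged models satisfy (i) of
Lemma~\ref{lem:transfer}. They also satisfy (ii), as each realised type outside
$T$ is realised once in each model, by a named world. So they agree on $\varphi$
after adding further shadows of the $u_i^\tau$ in groups of $P$. By
Lemma~\ref{lem:few}(a) these additions do not affect $\varphi$, which proves the
claim.

There are finitely many profiles of tuples of length $s$. Each is defined by a
Boolean combination of formulas $\chi_\tau$, $\E\chi_\tau$, and, if $P>1$,
statements about the size of $\|\chi_\tau\|$ modulo $P$. Hence there is a formula
$\gamma_s$, with free variables among $x_1,\dots,x_s$, which holds exactly in the
triples with the value `true'.

Call $(c_1,\dots,c_s)$ a \emph{chain} if, for each $i$, the type of $c_i$ over
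$(c_1,\dots,c_{i-1})$ has at most $B$ realisations. By Lemmas~\ref{lem:few}(b)
and~\ref{lem:describe}, every chain, including the empty one, can be extended in
at most $B$ steps to a chain containing all essential worlds. Existential
quantification over the $i$th entry of a chain is expressed by
\[
\langle i\rangle\psi=\bigvee_{\tau}\ \bigvee_{k=1}^{B}\
(\iota x_i\,y_2\dots y_k{:}\,\chi_\tau)\,\psi ,
\]
where $\tau$ ranges over types over tuples of length $i-1$ and the $y_j$ are
fresh. Let $[i]\psi=\neg\langle i\rangle\neg\psi$, and consider the closed formula
\[
\varphi'=\bigvee_{s=0}^{B}\langle1\rangle\cdots\langle s\rangle
\bigwedge_{s'=s}^{s+B}[s+1]\cdots[s']\,\gamma_{s'} .
\]
It says that there is a chain of length at most $B$, all of whose extensions by at
most $B$ steps have the value `true'. If $\M,w\models\varphi$, then a chain of
length at most $B$ containing all essential worlds is a witness. Conversely, any
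witness extends in at most $B$ steps to a chain containing all essential worlds.
This chain has the value `true', so $\M,w\models\varphi$.
\qed
\end{proof}

In particular, invariant formulas with first-order connectives are first-order
definable without the order. The next theorem shows that they do more than count,
and that no bound on the length of binders suffices to capture them. Let
$\MLC(\PD_k)$ be $\MLC$ extended with world variables and with binders $\iota$ of
at most $k$ variables.

\begin{theorem}\label{thm:strict}
Over finite models,
\[
\MLC\approx\MLC(\PD_1)\prec\MLC(\PD_2)\prec\dots\prec\inv\ML(\DD,\F).
\]
Moreover, no $\inv\ML(\DD,\MSO)$-formula expresses that some world is reflexive.
\end{theorem}
\begin{proof}
Working from the inside, we can replace $(\iota x{:}\,\varphi)\psi$ with
$\exists_{=1}\varphi\land\psi[\varphi/x]$, which gives the equivalence. The
inclusions follow from Lemma~\ref{lem:easy}.

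For $\ell\geq2$, consider two models with $\ell$ worlds and the empty valuation:
in the first $R$ is the identity, and in the second it is a directed cycle. Take a
closed formula which may use counting and modulo counting, but whose binders have
fewer than $\ell$ variables. By induction, it has one and the same truth value in
all worlds of both models. Indeed, a closed description then holds in $0$ or
$\ell$ worlds, so a binder with $k$ variables, for $0<k<\ell$, yields a false
formula. On the other hand,
$(\iota x_1\dots x_\ell{:}\,\top)\,\E(x_1\land\Diamond x_1)$ holds in the first
model only. This proves strictness. Taking $\ell$ large and using
Theorem~\ref{thm:main} proves the last statement.
\qed
\end{proof}

Our argument relies on the fact that a shadow cannot notice its lack of
predecessors. We finish by examining the languages extended with $\Diamond^-$,
which we mark with a superscript. Here an order lets us choose a world and then
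one of its successors, and this is more than plural descriptions can do.

\begin{theorem}\label{thm:cover}
Over finite models, $\inv\ML^-(\DD,\F)\not\preccurlyeq\ML^-(\PD,\MOD)$.
\end{theorem}
\begin{proof}
We implement the textbook branching algorithm for vertex cover. For a formula
$\zeta$, let $a_\zeta=\last(\neg\zeta\land\Diamond\neg\zeta)$ and
$b_\zeta=\last(\neg\zeta\land\Diamond^-a_\zeta)$. They mark the ends of an edge
which avoids $\|\zeta\|$, and they hold nowhere if there is no such edge. Put
\[
\cov_0(\zeta)=\A(\zeta\lor\Box\zeta),\qquad
\cov_{k+1}(\zeta)=\cov_k(\zeta\lor a_\zeta)\lor\cov_k(\zeta\lor b_\zeta).
\]
By induction on $k$, under every order $\cov_k(\zeta)$ holds iff $\|\zeta\|$ can
be extended by at most $k$ worlds to a set meeting every edge. Hence
$\cov_2(\bot)$ is order-invariant.

For $\ell\geq2$, let $\M$ be the disjoint union of a star with $\ell$ edges
leaving its centre and a star with $\ell$ edges entering its centre. Let $\M'$
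consist of $\ell+1$ disjoint edges, and let both valuations be empty. Then
$\cov_2(\bot)$ holds in $\M$ but not in $\M'$. Each model consists of $\ell+1$
sources and $\ell+1$ sinks. By induction, a closed $\ML^-(\PD,\MOD)$-formula whose
binders have at most $\ell$ variables has one value in all sources of both models
and one value in all their sinks. Indeed, each closed description holds in equally
many worlds of the two models, namely $0$, $\ell+1$, or $2\ell+2$, so binders with
$1,\dots,\ell$ variables yield false formulas. Thus no such formula is equivalent
to $\cov_2(\bot)$, and $\ell$ was arbitrary.
\qed
\end{proof}

Both the existence and the non-existence of a vertex cover of a fixed size can be
certified by pointing at boundedly many worlds. This turns out to be the general
pattern. Consider hybrid tense formulas, built from propositional variables and
nominals with Boolean connectives, $\Diamond$, $\Diamond^-$, and $\E$. A
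\emph{statement} is a Boolean combination of such formulas starting with $\E$. A
model \emph{admits} a statement if the statement is true in it under some
interpretation of the nominals.

\begin{theorem}\label{thm:tense}
For a class $\mathcal K$ of finite models the following are equivalent:
\begin{enumerate}
\item $\mathcal K$ is the class of finite models of $\E\varphi$, for some
$\inv\ML^-(\DD,\F)$-formula $\varphi$;
\item there are statements $\sigma$ and $\sigma'$ such that every model, finite or
infinite, admits exactly one of them, and $\mathcal K$ is the class of finite
models admitting $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 1. In ordered models $@_\psi\chi$ is equivalent to
$\E(\psi\land\chi)\land\neg\E(\psi\land\F\psi)$, so we may assume that $\varphi$
uses $\E$ instead of $@$. List its subformulas starting with $\F$ as
$\F\psi_1,\dots,\F\psi_k$, inner ones first, and take nominals $c_1,\dots,c_k$.
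Let the translation $*$ fix variables, commute with all operators other than $\F$,
and satisfy
\[
(\F\psi_i)^*=\bigvee_{l\leq i}\big(\E(c_l\land\psi_i^*)\land
\neg c_1\land\dots\land\neg c_l\big).
\]
Let $\omega=\bigwedge_i(\E\psi_i^*\to\E(c_i\land\psi_i^*))$. As $\psi_i^*$
mentions only $c_1,\dots,c_{i-1}$, every model admits $\omega$.

Given a finite model in which $\omega$ is true, order it from the end downwards:
first $c_1$, then $c_2$, and so on, skipping repetitions, and then the other
worlds. We claim that each subformula $\psi$ is equivalent to $\psi^*$ in this
ordered model. In the inductive step, $(\F\psi_i)^*$ implies $\F\psi_i$ because
worlds satisfying $\neg c_1\land\dots\land\neg c_l$ lie below $c_l$. Conversely,
if $\psi_i$ holds somewhere, then by $\omega$ the last world satisfying it is
$c_l$ for some $l\leq i$. For the least such $l$, all worlds below it satisfy
$\neg c_1\land\dots\land\neg c_l$. This proves the claim.

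Put $\sigma=\omega\land\E\varphi^*$ and $\sigma'=\omega\land\neg\E\varphi^*$.
Every model admits at least one of them. By invariance, finite models admitting
$\sigma$ are in $\mathcal K$ and those admitting $\sigma'$ are not. If some model
admitted both, then their conjunction, with the nominals renamed apart, would be
satisfiable. As nominals can be simulated with $\exists_{=1}$, by
Lemma~\ref{lem:fmp} it would have a finite model, which is impossible.

Now assume 2. We use Henkin witnesses and compactness, as in the proof of
Herbrand's theorem. Build in stages a set $J$ consisting of one nominal $c_\chi$
for each hybrid tense formula $\chi$ over $J$, where $c_\chi$ is introduced later
than the nominals in $\chi$. Let $\Gamma$ consist of all statements
$\E\chi\to\E(c_\chi\land\chi)$.

Restricting a model of $\Gamma$ to the worlds denoted by nominals from $J$
preserves the truth of all formulas over $J$ in these worlds. Indeed, $c_\chi$
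witnesses $\E\chi$, while $c_{\chi\land\Diamond^-c}$ and $c_{\chi\land\Diamond c}$
witness $\Diamond\chi$ and $\Diamond^-\chi$ in the world denoted by $c$. The
restriction admits $\sigma$ or $\sigma'$. Hence every model of $\Gamma$ satisfies
an \emph{instance} of $\sigma$ or $\sigma'$, obtained by substituting elements of
$J$ for the nominals. By first-order compactness, there is a finite set $D$ of
instances whose disjunction follows from $\Gamma$.

By recursion on stages, let $\chi^\circ$ be obtained from $\chi$ by replacing each
nominal $c_\xi$ with $\last(\xi^\circ\lor\neg\E\xi^\circ)$. In every ordered model
each of these replacements holds in exactly one world, and the resulting
interpretation of $J$ satisfies $\Gamma$. Let $\varphi$ be the disjunction of all
$\delta^\circ$ such that $\delta\in D$ is an instance of $\sigma$. If $\varphi$ is
true, then the model admits $\sigma$. If it is false, then an instance of
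$\sigma'$ is true, so the model does not admit $\sigma$. Thus $\varphi$ is
order-invariant and $\E\varphi$ defines $\mathcal K$.
\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

Over finite models, an invariantly used order gives definite descriptions more
than counting: it turns them into plural descriptions. All first-order connectives
along the order lead to the same logic, although `next' already raises the
complexity of recognising invariant formulas from \EXPT{} to \coNEXPT. Monadic
second-order connectives add only modulo counting. With the converse modality,
plural descriptions are too weak, and for $\F$ we have obtained instead a
characterisation by two-sided certificates.

Two questions remain open. First, the formula constructed in
Theorem~\ref{thm:main} enumerates modal types, so our bound on its size is
non-elementary, and we do not know whether an elementary translation exists.
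Second, Theorem~\ref{thm:tense} covers only $\F$, and we do not know whether
`next' or `until' add invariant expressive power in the presence of the converse
modality.

\end{document}
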